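\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\alg}{\mathrm{MC}^{2}_{\infty}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Two-Phase Sampling Is Near-Optimal for\\ Entrywise Noisy Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M\in\R^{n\times n}$ have rank at most $r$, coherence at most $\eta$ and condition number at most $\kappa$. We may query entries of $M$, repeatedly if we wish, and every answer carries fresh Gaussian noise of variance $\sigma^2$. The goal is to estimate \emph{all} entries to within $\eps\le\sigma$, with no lower bound on the singular values of $M$. For $\kappa\ge4$, we show that the worst-case number of queries needed by the best adaptive strategy is, up to logarithmic factors,
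\[
\frac{\sigma^2}{\eps^2}\cdot n\cdot\min\Big\{n,\ \eta r+\min\{\eta,\kappa^2\}\,r^{3/2}\Big\}.
\]
Given these parameters, a polynomial-time algorithm attains the bound in two phases: it estimates leverage scores from row and column norms, and then samples according to the estimates. Further rounds of adaptivity therefore save at most logarithmic factors. Without adaptivity the answer is $(\sigma/\eps)^2n\min\{n,\eta r^{3/2}\}$, again up to logarithmic factors, while uniform sampling needs at least order $(\sigma/\eps)^2n\min\{n,\eta^2r^2\}$ queries. The lower bound behind the exponent $3/2$ hides a noisy version of the Forrelation problem in one row and one column of a low-rank matrix.
\end{abstract}

\section{Introduction}

In \emph{matrix completion}, a few entries of a low-rank matrix are used to infer the others. Let $M\in\R^{n\times n}$ have rank at most $r$, and let $M=U\Sigma V^*$ be its compact singular value decomposition. The \emph{leverage scores}
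\[
\mu_i:=\frac nr\|U[i,:]\|_2^2,\qquad \nu_j:=\frac nr\|V[j,:]\|_2^2,\qquad i,j\in[1:n],
\]
measure how much of the singular subspaces sits in a single row or column, and the largest of them is the \emph{coherence}. (We normalize by the rank bound $r$; for rank exactly $r$ these are the usual definitions.) The \emph{condition number} is $\sigma_{\max}(M)/\sigma_{\min}(M)$, where $\sigma_{\min}$ is the smallest nonzero singular value. For $n\ge2$, $1\le r\le n$, $1\le\eta\le n/r$ and $\kappa\ge1$, we write $\cM(r,\eta,\kappa)$ for the $n\times n$ matrices with rank at most $r$, coherence at most $\eta$ and condition number at most $\kappa$.

Without noise, uniform sampling needs about $\eta rn$ entries, while sampling in proportion to $\mu_i+\nu_j$ needs about $rn$ \cite{CBSW}. Since the scores are rarely known, Eftekhari, Wakin and Ward \cite{EWW} analyzed a two-phase algorithm, $\mathrm{MC}^2$, which estimates them from row and column norms and then samples again. The cost of its first phase depends on the largest scores and carries a factor $\kappa^4$. The cost of its second phase is about $\kappa^2rn$. Their work leaves open what happens under noise and which power of $\kappa$ is really needed. It also raises a more basic question: is it right to sample in two phases, guided by norms, or can a more elaborate strategy do much better?

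We answer these questions for the noisy problem with entrywise accuracy. A \emph{query} at $(i,j)$ returns $M[i,j]$ plus independent $N(0,\sigma^2)$ noise, and we want $\wh M$ with
\begin{equation}\label{eq:goal}
\|\wh M-M\|_\infty:=\max_{i,j}|\wh M[i,j]-M[i,j]|\le\eps .
\end{equation}
This is the guarantee needed when individual entries drive decisions, as in low-rank reinforcement learning \cite{SSXY,SCY,SJP}. The entrywise guarantees that we know of depend on $\kappa$ or require $\sigma_{\min}(M)$ to be well above the noise. We impose no lower bound on $\sigma_{\min}(M)$ and allow $\kappa$ to be arbitrarily large.

\subsection{Our contributions}

For $\eps\le\sigma$ and $\kappa\ge4$, we determine the worst-case cost of \eqref{eq:goal} over $\cM(r,\eta,\kappa)$ up to powers of $\log n$, for every $r$ and $\eta$. Throughout the paper,
\[
h:=\min\{\eta,\kappa^2\}.
\]
\begin{center}
\begin{tabular}{lll}
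\hline
Sampling & Queries, in units of $\sigma^2/\eps^2$ & What is proved\\
\hline
uniform & $n\min\{n,\ \eta^2r^2\}$ & lower bound\\
oblivious (non-adaptive) & $n\min\{n,\ \eta r^{3/2}\}$ & upper and lower bounds\\
two-phase or fully adaptive & $n\min\{n,\ \eta r+hr^{3/2}\}$ & upper and lower bounds\\
\hline
\end{tabular}
\end{center}
The last row is the main result. It has three consequences in this regime.
\begin{enumerate}
\item Two phases, with scores estimated from norms as in $\mathrm{MC}^2$, are as good as unlimited adaptivity up to logarithmic factors. Our algorithm, $\alg$, runs in polynomial time.
\item The condition number enters through $\kappa^2$, for every algorithm, and stops mattering once $\kappa^2\ge\eta$.
\item The exponent of the rank is $3/2$. Counting parameters suggests $1$, and uniform sampling cannot beat $2$ (until the trivial cost $n^2$ is reached). Uniform sampling is therefore polynomially suboptimal even for incoherent matrices.
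\end{enumerate}

Here is where $3/2$ comes from. Suppose that we spend $t$ queries on row $i$ and $t$ on column $j$, and predict $M[i,j]$ from them. Discarding the singular values below a threshold $\theta$ costs $\theta r\sqrt{\mu_i\nu_j}/n$. Inverting the others multiplies the noise in the row by the noise in the column, which costs about $n\sigma^2\sqrt r/(t\theta)$. Both errors can be made smaller than $\eps$ once $t\gtrsim(\sigma/\eps)^2\sqrt{\mu_i\nu_j}\,r^{3/2}$. Most of the paper is spent on two tasks: learning the operator to be inverted within the same budget, and proving that no adaptive strategy avoids this tradeoff.

\paragraph{Organization}
Section~\ref{sec:review} fixes the model and collects background. Section~\ref{sec:alg} presents $\alg$, the guarantees (Theorems~\ref{thm:upper} and~\ref{thm:lower}) and their proofs. Section~\ref{sec:related} discusses earlier work and the origin of the ideas that we borrow.

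\section{Noisy Matrix Completion: A Brief Review}\label{sec:review}

An algorithm knows $n,r,\eta,\kappa,\sigma,\eps$ and may be randomized. It is \emph{adaptive} if each query may depend on all earlier answers, and \emph{oblivious} if no query depends on any answer. It has \emph{two phases} if it makes one oblivious round of queries, and then a second round chosen from the answers to the first. We say that it \emph{succeeds with cost $N$} if, for every $M\in\cM(r,\eta,\kappa)$, it makes at most $N$ queries in expectation and achieves \eqref{eq:goal} with probability at least $0.9$. Let $N_{\rm ad}$ and $N_{\rm ob}$ be the least costs of adaptive and oblivious algorithms. The letters $c,C$ denote positive universal constants, and $\|\cdot\|$ is the Euclidean or spectral norm.

Averaging repeated queries of every entry costs $O(n^2(\sigma/\eps)^2\log n)$ when $\eps\le\sigma$. The other natural benchmark is uniform sampling. The following bound for it is a standard second-moment calculation for spiked matrices, which we include for comparison only.

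\begin{prop}[Uniform sampling]\label{prop:unif}
If an estimator based on $N$ independent, uniformly placed queries achieves \eqref{eq:goal} with probability at least $0.9$ on all of $\cM(r,\eta,\kappa)$, then $N\ge c(\sigma/\eps)^2\,n\min\{n,\eta^2r^2\}$.
\end{prop}

Besides scalar Chernoff bounds and Pinsker's inequality, we use the following known facts.

\begin{prop}[Standard tools]\label{prop:tools}\leavevmode
\begin{enumerate}
\item[(a)] \cite{DS} An $m\times d$ standard Gaussian matrix with $m\ge d$ has all singular values in $[\sqrt m-\sqrt d-t,\sqrt m+\sqrt d+t]$, except with probability $2e^{-t^2/2}$. A matrix with at most $k$ rows and $k$ columns, whose entries are independent centered Gaussians of variance at most $\xi^2$, has norm at most $3\xi\sqrt k$, except with probability $e^{-k/2}$.
\item[(b)] \cite{Tropp} If independent positive semidefinite matrices of size at most $n$ have norm at most $1/L$ and their expectations sum to $I$, then their sum is $\succeq I/2$, except with probability $ne^{-L/8}$.
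\item[(c)] \cite{Tropp} For symmetric $n\times n$ matrices $A_a$ and independent uniform signs $\epsilon_a$, we have $\sum_a\epsilon_aA_a\succeq-\gamma I$, except with probability $n\exp(-\gamma^2/(2\|\sum_aA_a^2\|))$.
\item[(d)] \cite{CCKS} If $d$ is a power of $4$, there are $d/2+1$ orthogonal matrices $O_a\in\R^{d\times d}$ such that every entry of $O_aO_b^*$ is $\pm d^{-1/2}$ whenever $a\ne b$.
\end{enumerate}
\end{prop}

\section{$\alg$: A Two-Phase Algorithm for Entrywise Completion}\label{sec:alg}

The algorithm is given in Figures~\ref{fig:main} and~\ref{fig:core}. It uses the parameters
\begin{equation}\label{eq:params}
L=\lceil C_0\log n\rceil,\quad p=\min\Big\{1,\frac{L\eta r}{n}\Big\},\quad
\zeta=\frac{\eps}{8\sqrt{L\eta r}},\quad
\theta_*=\frac{\eps}{40}\sqrt{\frac{n}{h\sqrt r}},\quad
\xi=\frac{\theta_*}{L^5\sqrt r},
\end{equation}
where $C_0$ is a sufficiently large universal constant. To \emph{read} an entry $T$ times means to query it $\lceil T\rceil$ times and average the answers. For weights $x,y\in\R_+^n$, let $D_x=\operatorname{diag}(\sqrt{x_1},\dots,\sqrt{x_n})$ and define
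\begin{equation}\label{eq:core}
W=D_xMD_y,\qquad f_i=D_yM^*e_i,\qquad g_j=D_xMe_j .
\end{equation}
We call $W$ the \emph{core}. If $D_xU$ and $D_yV$ have full column rank, then $M[i,j]=f_i^*W^{\dagger}g_j$. Our estimator is a noisy version of this identity, with a truncation level that depends on $(i,j)$.

A core of uniformly chosen rows and columns must have about $\eta r$ of each, and estimating it accurately enough in spectral norm can exceed our budget. Figure~\ref{fig:core} therefore shrinks the core to $O(L^3r)$ rows and columns by repeated halving. The halving decisions depend on the data, but every query they could need is bought in advance, so the whole procedure belongs to Phase~1.

\begin{figure}[p]
\begin{center}
\fbox{\begin{minipage}{0.96\columnwidth}
\textbf{Input:} The parameters $n,r,\eta,\kappa,\sigma,\eps$ and query access to $M$.

\textbf{Output:} An estimate $\wh M\in\R^{n\times n}$.

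\textbf{Body:} If $\eta r+hr^{3/2}\ge n$, read every entry $L\sigma^2/\eps^2$ times and stop. Otherwise:
\begin{enumerate}
\item \textbf{(Phase 1: Leverage scores)} For each row $i$ and each $\ell\in[1:\Lambda]$, where $\Lambda=\lceil\log_2(4\eta r)\rceil$, draw $L2^\ell$ entries of the row independently and uniformly, and read each $L\sigma^2/(2^\ell\zeta^2)$ times. Let $q_{i\ell}$ be the $L$th largest magnitude among the results, and put
\[
\wh\rho_i^{\,2}=\sum_{\ell=1}^\Lambda2^{-\ell}\big(q_{i\ell}-2^{\ell/2}\zeta\big)_+^2 .
\]
Set $\wh\mu_i=0$ if $\wh\rho_i<\eps/(4\sqrt{\eta r})$, and $\wh\mu_i=\min\{\eta,\ 64\kappa^2n\wh\rho_i^{\,2}/\sum_a\wh\rho_a^{\,2}\}$ otherwise. Obtain $\wh\nu_j$ from the columns in the same way.
\item \textbf{(Phase 1: Core)} Run Figure~\ref{fig:core} to get weights $x\le\bar x$, $y\le\bar y$ and a matrix $\wh W$.
\item \textbf{(Phase 2: Leveraged sampling)} Put
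\[
t_i=10^4\frac{\sigma^2}{\eps^2}\big(\eta r+\wh\mu_ir^{3/2}\big),\qquad
t_j'=10^4\frac{\sigma^2}{\eps^2}\big(\eta r+\wh\nu_jr^{3/2}\big).
\]
For every $i$ and every $b\in\supp\bar y$, read $M[i,b]$ a total of $t_i\bar y_b/n$ times, and multiply by $\sqrt{y_b}$ to get $\wh f_i[b]$. The other coordinates of $\wh f_i$ are zero. With separate queries, form $\wh g_j$ in the same way from $t_j',\bar x,x$.
\item \textbf{(Prediction)} If $\wh\mu_i\wh\nu_j>0$, let $G_{ij}$ be the pseudoinverse of $\wh W$ after its singular values below $\theta_{ij}=\eps n/(40r\sqrt{\wh\mu_i\wh\nu_j})$ are set to zero. Predict $\wh f_i^{\,*}G_{ij}\wh g_j$.
\item \textbf{(Completion)} Steps 2--4 are run $L$ times, independently and in parallel. If $\wh\mu_i\wh\nu_j=0$, set $\wh M[i,j]=0$. If $\wh\mu_i\wh\nu_j>nh/r^{3/2}$, obtain $\wh M[i,j]$ by reading the entry $L\sigma^2/\eps^2$ times in Phase~2. Otherwise let $\wh M[i,j]$ be the median of the $L$ predictions.
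\end{enumerate}
\textbf{Oblivious variant:} Skip Step 1, and use $\wh\mu_i=\wh\nu_j=h=\eta$ everywhere.
\end{minipage}}
\end{center}
\caption{The algorithm $\alg$.}\label{fig:main}
\end{figure}

\begin{figure}[p]
\begin{center}
\fbox{\begin{minipage}{0.96\columnwidth}
\textbf{Input:} The parameters \eqref{eq:params} and query access to $M$.

\textbf{Output:} Weights $x\le\bar x$, $y\le\bar y$ and an estimate $\wh W$ of $W=D_xMD_y$.

\textbf{Body:}
\begin{enumerate}
\item \textbf{(Coins)} Select each row independently with probability $p$, and give it $L$ fair coins. For a selected row $a$, put $x_a=1/p$ and $\bar x_a=2^H/p$, where $H$ is the length of its initial run of heads. For other rows put $x_a=\bar x_a=0$. Define $y,\bar y$ from the columns in the same way.
\item \textbf{(Queries)} Buy $2L+1$ independent batches. In each batch, for each $(a,b)$ with $\bar x_a\bar y_b>0$, let $\omega_{ab}$ be the maximum of $1/n$ and an independent uniform variable on $(0,1)$, and query $M[a,b]$ a total of $\lceil\bar x_a\bar y_b\sigma^2/(\xi^2\omega_{ab})\rceil$ times.

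A \emph{coarse copy} of the current core is made from an unused batch by averaging the first $\lceil x_ay_b\sigma^2/\xi^2\rceil$ answers at $(a,b)$ and multiplying by $\sqrt{x_ay_b}$. A \emph{fine copy} uses the first $\lceil x_ay_b\sigma^2/(\xi^2\omega_{ab})\rceil$ answers instead. Entries with $x_ay_b=0$ are zero.
\item \textbf{(Halving)} Repeat at most $L$ times, while $k:=\max\{|\supp x|,|\supp y|\}>L^3r$. We describe the case $|\supp x|=k$; otherwise exchange rows and columns.
\begin{enumerate}
\item Let $X$ be a best rank-$r$ approximation of a coarse copy, and let $\Pi$ be the orthogonal projector onto its column space.
\item Make a fine copy $\widetilde W$. \emph{Protect} row $a\in\supp x$ if $\|\Pi e_a\|^2\ge16r/k$, or if
\[
|\widetilde W[a,b]-X[a,b]|\ge2\xi\sqrt{Lr\,\omega_{ab}}\quad\text{for some }b\in\supp y .
\]
\item Each unprotected row $a\in\supp x$ reveals its next coin. Heads doubles $x_a$, and tails sets $x_a=0$.
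\end{enumerate}
\item \textbf{(Estimate)} Let $\wh W$ be a coarse copy of the final core.
\end{enumerate}
\end{minipage}}
\end{center}
\caption{Building a small core from oblivious queries.}\label{fig:core}
\end{figure}

\subsection{Theoretical guarantees}

We begin with the two outputs of Phase~1. The first lemma says that every row or column is either negligible or has its leverage score overestimated, and that the overestimates have a small sum.

\begin{lem}[Estimating leverage scores under noise]\label{lem:scores}
Let $M\in\cM(r,\eta,\kappa)$ and $\eps\le\sigma$. Step~1 of Figure~\ref{fig:main} makes $O(L^4)(\sigma/\eps)^2n\eta r$ queries, and always $\sum_i\wh\mu_i\le64hn$. Except with probability $n^{-12}$, the following holds for every row $i$: if $\wh\mu_i=0$, then $\max_j|M[i,j]|\le\eps$, and if $\wh\mu_i>0$, then $\wh\mu_i\ge\mu_i$. The same is true of the columns.
\end{lem}

The second lemma says that the small core still represents any given entry, with errors at the level $\theta_*$.

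\begin{lem}[A small core]\label{lem:core}
Let $M\in\cM(r,\eta,\kappa)$ and $\eps\le\sigma$. Figure~\ref{fig:core} makes $O(L^{14})(\sigma/\eps)^2n(\eta r+hr^{3/2})$ oblivious queries in expectation. Fix $i,j$ and put $u=\|U[i,:]\|$ and $v=\|V[j,:]\|$. With probability at least $0.95$, we have $\|\wh W-W\|\le\theta_*/2$, and there are vectors $\alpha,\beta$ with $\|\alpha\|\le2u$ and $\|\beta\|\le2v$ such that, in the notation \eqref{eq:core},
\begin{equation}\label{eq:rep}
\|f_i-W^*\alpha\|\le\theta_*u,\qquad\|g_j-W\beta\|\le\theta_*v,\qquad|M[i,j]-\alpha^*W\beta|\le\theta_*uv .
\end{equation}
\end{lem}

\begin{thm}[Main result: upper bound]\label{thm:upper}
Let $0<\eps\le\sigma$ and $M\in\cM(r,\eta,\kappa)$. With probability at least $1-n^{-10}$, the two-phase algorithm $\alg$ returns $\wh M$ with $\|\wh M-M\|_\infty\le\eps$. Its expected number of queries is at most
\[
C\log^{15}(n)\cdot\frac{\sigma^2}{\eps^2}\cdot n\min\big\{n,\ \eta r+hr^{3/2}\big\}.
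\]
The oblivious variant has the same guarantees with $h$ replaced by $\eta$. Both use a number of real arithmetic operations and singular value decompositions that is polynomial in $n$ and the number of queries.
\end{thm}

\begin{thm}[Main result: lower bound]\label{thm:lower}
Let $\kappa\ge4$ and $\eps,\sigma>0$. Then
\[
N_{\rm ad}\ge c\,\frac{\sigma^2}{\eps^2}\,n\min\Big\{n,\ \eta r+\frac{hr^{3/2}}{\sqrt{\log n}}\Big\},
\qquad
N_{\rm ob}\ge c\,\frac{\sigma^2}{\eps^2}\,n\min\Big\{n,\ \frac{\eta r^{3/2}}{\sqrt{\log n}}\Big\}.
\]
\end{thm}

The two terms of the adaptive rate belong to the two phases. The term $\eta r$ is the price of noticing a single heavy row, so adaptivity cannot remove the coherence from this problem. The term $hr^{3/2}$ is the price of a row whose norm does not reveal that it is heavy. Such a row can have a leverage score about $\kappa^2$ times that of other rows with the same norm, which is the slack built into the estimates of \cite{EWW}. Theorem~\ref{thm:lower} shows that better estimates of the scores cannot recover this factor.

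Both corollaries below follow by comparing the two theorems and Proposition~\ref{prop:unif}.

\begin{cor}[Incoherent matrices]
Let $\eps\le\sigma$, $\kappa\ge4$ and $\eta=O(1)$. Up to powers of $\log n$, both $N_{\rm ad}$ and $N_{\rm ob}$ equal $(\sigma/\eps)^2n\min\{n,r^{3/2}\}$, whatever the value of $\kappa$. Uniform sampling needs at least $c(\sigma/\eps)^2n\min\{n,r^2\}$ queries.
\end{cor}

In particular, once $r\ge n^{2/3}$, no strategy beats estimating each entry separately by more than logarithmic factors in the worst case.

\begin{cor}[The value of the second phase]
Let $\eps\le\sigma$, $\kappa\ge4$ and $\eta r^{3/2}\le n$. Up to powers of $\log n$,
\[
\frac{N_{\rm ob}}{N_{\rm ad}}=\min\Big\{\sqrt r,\ \max\Big\{1,\frac{\eta}{\kappa^2}\Big\}\Big\}.
\]
\end{cor}

Thus adaptivity pays only when $\kappa^2\ll\eta$. This is the boundary at which the bound of \cite{EWW} stops improving on uniform sampling, and here it is a property of the problem. We add a few comments on the scope of the results.

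\begin{itemize}
\item The rates are worst-case. Hard instances have singular values near $\eps n/(hr)$. When $\sigma_{\min}(M)$ is much larger and $M$ is well-conditioned, fewer queries can suffice \cite{CFMY}.
\item The upper bound needs $\eps\le\sigma$, exact low rank, fresh noise on repeated queries, and known bounds $r,\eta$. If no bound on $\kappa$ is known, the oblivious variant applies. We have not optimized the power of $\log n$, and we do not prove a matching upper bound for uniform sampling.
\item For $\eta,\kappa\ge4$, the lower bounds also hold for rank exactly $r$, with other constants. Place the hard instances for $\cM(r,\eta/3,\kappa)$ in a corner of size $\lfloor n/2\rfloor$. Then fill up the rank with known constant diagonal blocks of size $\lfloor n/(2r)\rfloor$, whose singular value lies in the range used by those instances.
\end{itemize}

\subsection{Proofs}

We call an event \emph{overwhelming} if it fails with probability at most $n^{C}e^{-cL}$, where $c,C$ do not depend on $C_0$. Taking $C_0$ large makes such probabilities smaller than any fixed power of $1/n$, and makes $L$ larger than any fixed constant.

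\subsubsection{Proof of Lemma~\ref{lem:scores}}

\begin{proof}
Each row costs at most $\sum_\ell(L^2\sigma^2/\zeta^2+L2^\ell)$ queries. Since $\Lambda\le L$ and $2^\Lambda\le8\eta r$, this gives the stated count. The bound $\sum_i\wh\mu_i\le\min\{\eta,64\kappa^2\}n$ holds by definition.

Let $\rho_i^2=\|M[i,:]\|^2/n$. Since $M=MVV^*$,
\begin{equation}\label{eq:spike}
M[i,j]^2\le\|M[i,:]\|^2\,\|V[j,:]\|^2\le\eta r\rho_i^2 .
\end{equation}
For $s\in(0,1]$, let $\phi(s)$ be the $\lceil sn\rceil$th largest magnitude in row $i$, so that $\int_0^1\phi^2=\rho_i^2$. A uniform entry of the row has magnitude at least $\phi(s)$ with probability at least $s$, and more than $\phi(s)$ with probability at most $s$. Let $m_\ell$ be the $L$th largest true magnitude among the $L2^\ell$ entries drawn at level $\ell$. By Chernoff and Gaussian tail bounds, with overwhelming probability, for all $\ell$,
\[
\phi(2^{1-\ell})\le m_\ell\le\phi(2^{-1-\ell}),\qquad|q_{i\ell}-m_\ell|\le2^{\ell/2}\zeta .
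\]
Since $\phi$ is nonincreasing, $\sum_\ell2^{-\ell}m_\ell^2\le4\rho_i^2$. In the other direction, \eqref{eq:spike} gives
\[
\sum_{\ell=2}^\Lambda2^{-\ell}m_\ell^2\ge\frac12\int_{2^{1-\Lambda}}^1\phi^2\ge\frac12\big(1-2^{1-\Lambda}\eta r\big)\rho_i^2\ge\frac{\rho_i^2}4 .
\]
The number $(q_{i\ell}-2^{\ell/2}\zeta)_+$ lies between $m_\ell-2\cdot2^{\ell/2}\zeta$ and $m_\ell$. The triangle inequality in $\ell_2$ therefore yields
\[
\frac{\rho_i}2-\frac{\eps}{4\sqrt{\eta r}}\le\wh\rho_i\le2\rho_i .
\]
If $\rho_i\ge\eps/\sqrt{\eta r}$, then $\wh\rho_i\ge\rho_i/4$, and so $\wh\mu_i>0$. Hence $\wh\mu_i=0$ forces $\rho_i<\eps/\sqrt{\eta r}$, and the row is bounded by $\eps$ by \eqref{eq:spike}.

If $\wh\mu_i>0$, then $\wh\rho_i\ge\rho_i/4$, whether or not $\rho_i\ge\eps/\sqrt{\eta r}$. We also have $n\rho_i^2\ge\sigma_{\min}(M)^2r\mu_i/n$ and $n\sum_a\rho_a^2\le r\sigma_{\max}(M)^2$. Therefore
\[
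\mu_i\le\frac{\kappa^2n\rho_i^2}{\sum_a\rho_a^2}\le\frac{64\kappa^2n\wh\rho_i^{\,2}}{\sum_a\wh\rho_a^{\,2}} .
\]
Together with $\mu_i\le\eta$, this gives $\mu_i\le\wh\mu_i$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:core}}

\begin{proof}
\emph{Cost.} We have $\E\bar x_a=\E\bar y_b=L/2+1\le L$ and $\E[1/\omega_{ab}]=1+\log n\le L$. A batch therefore costs at most $n^2L^3\sigma^2/\xi^2+(np)^2$ in expectation. Here $\xi^{-2}=1600L^{10}hr^{3/2}/(n\eps^2)$ and $(np)^2\le L^2n\eta r$, which gives the stated count.

A row survives only along its initial run of heads, so $x\le\bar x$ and $y\le\bar y$ at all times. Hence the batches contain every answer that the halving uses. To keep track of independence, imagine that each batch has an infinite list of answers at each entry, of which only an initial segment is bought. The halving reads a part of this list that is determined without looking at unrevealed coins. So, given everything used so far, the unrevealed coins are fair and the unused lists and variables $\omega_{ab}$ are fresh. The noise in a coarse copy has variance at most $\xi^2$ per entry, and the noise in a fine copy has variance at most $\xi^2\omega_{ab}$.

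\medskip\noindent\emph{One halving step.} Put $\lambda=\theta_*/L^2=L^3\xi\sqrt r$. Consider a row step, and condition on the past. The step replaces $W$ by $SW$. Here $S$ is diagonal, with $S[a,a]^2\in\{0,2\}$ on the unprotected rows of $\supp x$ and $S[a,a]=1$ elsewhere. We claim that, with overwhelming probability, at most $3k/4$ rows survive and
\begin{equation}\label{eq:embed}
\Gamma':=W^*S^2W+\lambda^2I\ \succeq\ \Big(1-\frac1{2L}\Big)\Gamma,\qquad\text{where }\Gamma:=W^*W+\lambda^2I .
\end{equation}

Let $Z=W-X$. By Proposition~\ref{prop:tools}(a), we may assume that the coarse copy is within $3\xi\sqrt k$ of $W$. Then $\|Z\|\le6\xi\sqrt k$, and since $Z$ has rank at most $2r$, also $\|Z\|_F^2\le72r\xi^2k$. Put $\delta=\xi\sqrt{Lr}$. With overwhelming probability, the noise in the fine copy is at most $\delta\sqrt{\omega_{ab}}$ at every entry. In that event, the entry test in Step~3(b)
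\[
\text{can fire only if }\ \omega_{ab}\le Z[a,b]^2/\delta^2,\qquad\text{and must fire if }\ \omega_{ab}\le Z[a,b]^2/(9\delta^2).
\]
The $\omega_{ab}$ are independent of each other and of $Z$. The expected number of pairs meeting the first condition is at most $\|Z\|_F^2/\delta^2\le72k/L$, so with overwhelming probability there are at most $k/16$. At most $k/16$ further rows have $\|\Pi e_a\|^2\ge16r/k$, because $\operatorname{tr}\Pi\le r$. Thus at most $k/8$ rows are protected. With overwhelming probability, at most $5k/8$ of the others survive. This proves the first part of the claim.

Next, suppose that $\|Z[a,:]\|^2\ge18L\delta^2$. Entries with $Z[a,b]^2<9\delta^2/n$ contribute at most $9\delta^2$ to this sum. Every other entry meets the second condition with probability $\min\{1,Z[a,b]^2/(9\delta^2)\}$. Either one of these probabilities is $1$, or they sum to at least $L$. So the probability that no entry of the row meets the condition is at most $e^{-L}$. Hence, with overwhelming probability, every unprotected row satisfies
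\[
\|Z[a,:]\|\le\sqrt{18}\,L\xi\sqrt r,\qquad\|\Pi e_a\|\le4\sqrt{r/k}.
\]
Since $X^*(I-\Pi)=0$, we can write $W^*e_a=W^*\Pi e_a+Z^*(I-\Pi)e_a$. Using $\|\Gamma^{-1/2}W^*\|\le1$ and $\|\Gamma^{-1/2}\|\le1/\lambda$, the vector $w_a=\Gamma^{-1/2}W^*e_a$ satisfies
\[
\|w_a\|\le\|\Pi e_a\|+\frac{\|Z[a,:]\|+\|Z\|\,\|\Pi e_a\|}{\lambda}
\le\frac4{L^{3/2}}+\frac{\sqrt{18}\,L+24}{L^3}\le\frac9{L^{3/2}} .
\]
Now $\Gamma^{-1/2}(\Gamma'-\Gamma)\Gamma^{-1/2}=\sum_a\epsilon_aw_aw_a^*$, where the sum is over unprotected rows and the signs $\epsilon_a$ are the fresh coins. Since $\sum_aw_aw_a^*\preceq I$, we have $\|\sum_a(w_aw_a^*)^2\|\le81/L^3$. By Proposition~\ref{prop:tools}(c), \eqref{eq:embed} fails with probability at most $ne^{-L/648}$. The claim follows, and column steps are symmetric.

Each side can shrink by a factor $3/4$ at most $O(\log n)$ times. So, with overwhelming probability, the loop ends in fewer than $L$ steps with $k\le L^3r$. By Proposition~\ref{prop:tools}(a), we then have $\|\wh W-W\|\le3\xi\sqrt{L^3r}\le\theta_*/2$, again with overwhelming probability.

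\medskip\noindent\emph{Carrying the entry through the steps.} By Proposition~\ref{prop:tools}(b), the initial weights satisfy $U^*D_x^2U\succeq I/2$ and $V^*D_y^2V\succeq I/2$ with overwhelming probability. (If $p=1$, this is trivial.) Start with
\[
\alpha=D_xU(U^*D_x^2U)^{-1}U^*e_i,\qquad\beta=D_yV(V^*D_y^2V)^{-1}V^*e_j .
\]
Then $\|\alpha\|^2\le2u^2$ and $\|\beta\|^2\le2v^2$, and the three errors
\[
\Delta_1=f_i-W^*\alpha,\qquad\Delta_2=g_j-W\beta,\qquad\Delta_3=M[i,j]-\alpha^*W\beta
\]
are zero. In a row step, keep $\beta$ and replace $\alpha$ by $\alpha'=SW\Gamma'^{-1}W^*\alpha$. With $\chi=\lambda^2\Gamma'^{-1}W^*\alpha$, we have $(SW)^*\alpha'=W^*\alpha-\chi$. Since $f_i$ is unchanged and $g_j$ becomes $Sg_j$, the errors change as follows:
\begin{equation}\label{eq:update}
\Delta_1\leftarrow\Delta_1+\chi,\qquad\Delta_2\leftarrow S\Delta_2,\qquad\Delta_3\leftarrow\Delta_3+\chi^*\beta .
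\end{equation}
Moreover, by \eqref{eq:embed},
\[
\|\alpha'\|^2+\frac{\|\chi\|^2}{\lambda^2}=\alpha^*W\Gamma'^{-1}W^*\alpha\le\Big(1-\frac1{2L}\Big)^{-1}\|\alpha\|^2 .
\]
Column steps are treated symmetrically. As $(1-1/(2L))^{-L}\le2$, the following bounds hold as long as none of the overwhelming events has failed: $\|\alpha\|\le2u$, $\|\beta\|\le2v$, $\|\chi\|\le2\lambda u$ in row steps, and $\|\chi\|\le2\lambda v$ in column steps. In particular, $|\Delta_3|\le4L\lambda uv\le\theta_*uv$ at the end.

To bound $\Delta_1$, run its recursion with every increment $\chi$ replaced by zero from the first failure on. A row step increases $(\E\|\Delta_1\|^2)^{1/2}$ by at most $2\lambda u$. A column step multiplies $\Delta_1$ by a diagonal matrix whose square has conditional mean $I$, so it does not change the second moment. Hence $\E\|\Delta_1\|^2\le4L^2\lambda^2u^2$ at the end. By Markov's inequality, $\|\Delta_1\|>\theta_*u$ has probability at most $4/L^2$. The same argument applies to $\Delta_2$, and a union bound completes the proof.
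\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
If the algorithm reads every entry, the theorem follows from Gaussian tail bounds. Assume that it does not.

\medskip\noindent\emph{Cost.} Steps 1 and 2 are oblivious, and all other queries are determined once their answers are known. In the oblivious variant, no query depends on any answer. The weights $\bar x,\bar y$ are independent of Step~1, so one run of Step~3 costs at most $L\sum_it_i+L\sum_jt_j'+2n^2p$ in expectation. By Markov's inequality and Lemma~\ref{lem:scores}, at most $(64hn)^2r^{3/2}/(nh)=4096\,nhr^{3/2}$ entries are read directly in Step~5. Adding the costs in Lemmas~\ref{lem:scores} and~\ref{lem:core}, with $L$ repetitions, gives the stated bound. The running time is evident from the figures.

\medskip\noindent\emph{Accuracy.} Condition on the conclusion of Lemma~\ref{lem:scores}, which is trivial for the oblivious variant. Entries set to zero are then accurate, and entries read directly are accurate with overwhelming probability. Fix any other entry $(i,j)$, and put
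\[
u=\sqrt{\wh\mu_ir/n}\ge\|U[i,:]\|,\qquad v=\sqrt{\wh\nu_jr/n}\ge\|V[j,:]\|,\qquad\theta=\theta_{ij}=\frac{\eps}{40uv}.
\]
Since $\wh\mu_i\wh\nu_j\le nh/r^{3/2}$, we have $\theta\ge\theta_*$. Consider one repetition, and condition on an outcome of Step~2 for which Lemma~\ref{lem:core} holds. Write $E=\wh W-W$ and $G=G_{ij}$.

We have $\|E\|\le\theta/2$, and $W$ has rank at most $r$. Hence $G$ has rank at most $r$, with $\|G\|\le1/\theta$ and $\|G\|_F^2\le r/\theta^2$. The matrices $G\wh W$ and $\wh WG$ are orthogonal projectors, so $\|GW\|,\|WG\|\le3/2$. Also,
\[
WGW-W=(\wh WG\wh W-\wh W)+E-EG\wh W-\wh WGE+EGE
\]
has norm at most $\theta+3\theta/2+\theta/4\le3\theta$. With $\Delta_1,\Delta_2,\Delta_3$ denoting the errors in \eqref{eq:rep},
\begin{align*}
|f_i^*Gg_j-M[i,j]|&=\big|\alpha^*(WGW-W)\beta+\alpha^*WG\Delta_2+\Delta_1^*GW\beta+\Delta_1^*G\Delta_2-\Delta_3\big|\\
&\le(12+3+3+1+1)\,\theta uv=\eps/2 .
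\end{align*}
The same bounds give $\|Gg_j\|\le4v$ and $\|G^*f_i\|\le4u$.

The vectors $\wh f_i-f_i$ and $\wh g_j-g_j$ are independent centered Gaussians. Because $y\le\bar y$ and $x\le\bar x$, their covariances are at most $(n\sigma^2/t_i)I$ and $(n\sigma^2/t_j')I$. Using $nu^2,nv^2\le\eta r$, we obtain
\begin{align*}
\E\big(\wh f_i^{\,*}G\wh g_j-f_i^*Gg_j\big)^2
&\le\frac{16v^2n\sigma^2}{t_i}+\frac{16u^2n\sigma^2}{t_j'}+\frac{n^2\sigma^4r}{t_it_j'\theta^2}\\
&\le\frac{16\eta r\sigma^2}{t_i}+\frac{16\eta r\sigma^2}{t_j'}+\frac{1600\,\sigma^4r^3\wh\mu_i\wh\nu_j}{\eps^2t_it_j'}\le\frac{\eps^2}{100}.
\end{align*}
By Chebyshev's inequality, this error exceeds $\eps/2$ with probability at most $0.04$. Each repetition is therefore $\eps$-accurate at $(i,j)$ with probability at least $0.9$. The repetitions are independent given Step~1, so their median is accurate with overwhelming probability. A union bound over $(i,j)$ finishes the proof.
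\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

The main tool says that weak correlations between Gaussian variables are hard to detect with noisy queries, even adaptively. It is a noisy counterpart of the Gaussian Distinguishing bound of Aaronson and Ambainis \cite{AA}.

\begin{lem}\label{lem:gauss}
Let $m\ge2$ and $v>0$, and let $K=vI+B\in\R^{m\times m}$ be positive semidefinite, where $B$ has zero diagonal and entries bounded by $\delta$ in magnitude. A vector $\psi$ is drawn from $N(0,vI)$ or from $N(0,K)$. An adaptive algorithm makes at most $t$ queries, each returning a coordinate of $\psi$ plus fresh $N(0,1)$ noise. Let $\mathbb P_0$ and $\mathbb P_K$ be the two laws of its transcript. If $t\delta\le1/2$, then
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_K)\le10\,t^2\delta^2\log(2m).
\]
\end{lem}

\begin{proof}
We may condition on the algorithm's randomness, and assume that $t\ge1$ is an integer and that exactly $t$ queries are made. At a given moment, let $T$ be the diagonal matrix counting the queries to each coordinate, and let $b$ be the vector of sums of the answers. Whatever the querying rule, the likelihood of $\psi$ is proportional to $\exp(b^*\psi-\psi^*T\psi/2)$. Under the prior $N(0,K)$, the posterior therefore has covariance $\Sigma_K=K(I+TK)^{-1}$ and mean $\Sigma_Kb$.

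Put $D=I+vT$, $R=D^{-1}T$ and $\gamma=D^{-1}b$. Under the prior $N(0,vI)$, the posterior covariance is $\Sigma_0=vD^{-1}$. From $I+TK=D(I+RB)$ and $I-vR=D^{-1}$, we get
\[
\Sigma_K-\Sigma_0=D^{-1}(I+BR)^{-1}BD^{-1}.
\]
Every row of $BR$ has $\ell_1$ norm at most $\delta\operatorname{tr}R\le\delta t\le1/2$. So $(I+BR)^{-1}$ has norm at most $2$ on $\ell_\infty$. It follows that, in any coordinate, the two posterior means differ by at most $2\|B\gamma\|_\infty$, and the two posterior variances by at most $2\delta$. The next answer is Gaussian under both laws, with variance at least $1$. For variances $s,s'\ge1$,
\[
\mathrm{KL}\big(N(a,s)\,\|\,N(a',s')\big)\le\tfrac12(a-a')^2+\tfrac12(s-s')^2 .
\]
Hence the next answer contributes at most $2\|B\gamma\|_\infty^2+2\delta^2$ to the divergence.

Under $\mathbb P_0$, suppose that coordinate $a$ has been queried $\ell$ times and is queried again. The answer has conditional mean $v\gamma_a$ and variance $(1+v(\ell+1))/(1+v\ell)$. Only $\gamma_a$ changes, and it changes by the centered answer divided by $1+v(\ell+1)$. This increment is conditionally a centered Gaussian of variance at most $1$. Each coordinate of $B\gamma$ is therefore a martingale that is sub-Gaussian with variance proxy $t\delta^2$. Consequently $\E_0\|B\gamma\|_\infty^2\le4t\delta^2\log(2m)$ at every step. The chain rule gives the lemma.
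\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Stop a successful algorithm when it exceeds $100$ times its cost. We may then assume that it makes at most $N$ queries on every input, and errs with probability at most $0.11$ on the class. For two fixed matrices $M,M'$, the chain rule shows that the divergence between transcripts is
\begin{equation}\label{eq:kl}
\sum_{a,b}\E_M[\text{number of queries at }(a,b)]\cdot\frac{(M[a,b]-M'[a,b])^2}{2\sigma^2}.
\end{equation}

\noindent\emph{Step 1: The term $n\eta r$.} Put $\tau=\sqrt{\eta r}$ and $s=2\eps/\tau^2$. Compare $M=s\mathbf1\mathbf1^*$ with
\[
M^{ij}=s\big(\mathbf1+(\tau-1)e_i\big)\big(\mathbf1-(\tau+1)e_j\big)^* .
\]
All these matrices lie in $\cM(r,\eta,\kappa)$. At $(i,j)$, the matrices $M$ and $M^{ij}$ differ by more than $2\eps$ and at most $4\eps$. Elsewhere in row $i$ and column $j$ they differ by at most $4\eps/\tau$, and all other entries agree. Since $\tau^2\le n$, the average of \eqref{eq:kl} over $(i,j)$ is at most $24N\eps^2/(\sigma^2\tau^2n)$. The algorithm distinguishes $M$ from every $M^{ij}$, so Pinsker's inequality gives $N\ge c(\sigma/\eps)^2n\eta r$.

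This proves both bounds when $r\le C\log n$. From now on, assume $r>C\log n$ with $C$ large. As $\eta r\le n$, for the adaptive bound it remains to prove that
\begin{equation}\label{eq:target}
N\ge c\,(\sigma/\eps)^2\min\big\{n^2,\ nhr^{3/2}/\sqrt{\log n}\big\}.
\end{equation}

\noindent\emph{Step 2: The hard instances.} Let $d$ be the largest power of $4$ not exceeding $r/100$. Put
\[
h_0=\min\{\eta,\kappa^2/16\}\ge1,\qquad s=4\eps/d,\qquad v=s^2d/h_0 .
\]
Take $O_1,\dots,O_4$ from Proposition~\ref{prop:tools}(d). Let $P,Q,P',Q'$ consist of $m=\lfloor n/(4d)\rfloor$ vertically stacked copies of
\[
\begin{bmatrix}O_1\\O_2\end{bmatrix},\qquad\begin{bmatrix}O_1\\-O_2\end{bmatrix},\qquad\begin{bmatrix}O_3\\O_4\end{bmatrix},\qquad\begin{bmatrix}O_3\\-O_4\end{bmatrix},
\]
respectively. Each has $n_1=2md\in[n/3,n/2]$ rows, all of unit length, and has Gram matrix $2mI$. Moreover $P^*Q=P'^*Q'=0$.

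Call the first $n_1$ rows and columns \emph{probes}, and the other $n_2=n-n_1$ \emph{tests}. Let $X,Y\in\R^{n_2\times d}$ and $z\in\R^d$ be independent and standard Gaussian. The \emph{null} instance is
\[
M^0=\begin{bmatrix}(v/s)P'P^*&\sqrt v\,Q'Y^*\\ \sqrt v\,XQ^*&0\end{bmatrix}.
\]
For a test row $i$ and a test column $j$, the \emph{planted} instance is
\begin{equation}\label{eq:planted}
M^{ij}=\underbrace{\begin{bmatrix}\sqrt{v/s}\,P'\\ \sqrt s\,e_iz^*\end{bmatrix}}_{F}
\underbrace{\begin{bmatrix}\sqrt{v/s}\,P\\ \sqrt s\,e_jz^*\end{bmatrix}^*}_{F'^*}
+\sqrt v\begin{bmatrix}0\\X^{(i)}\end{bmatrix}\begin{bmatrix}Q\\0\end{bmatrix}^*
+\sqrt v\begin{bmatrix}Q'\\0\end{bmatrix}\begin{bmatrix}0\\Y^{(j)}\end{bmatrix}^*,
\end{equation}
where $X^{(i)}$ and $Y^{(j)}$ are $X$ and $Y$ with rows $i$ and $j$ set to zero. The null instance has the same form, with $z=0$ and no rows zeroed. The two instances differ only in three places:
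\begin{itemize}
\item on the probe columns, row $i$ is $\sqrt v\,Pz$ instead of $\sqrt v\,QX[i,:]^*$;
\item on the probe rows, column $j$ is $\sqrt v\,P'z$ instead of $\sqrt v\,Q'Y[j,:]^*$;
\item the entry $(i,j)$ is $s\|z\|^2$ instead of $0$.
\end{itemize}

We check that both instances usually belong to the class. We have $C\log n/400\le d\le n/100$. By Proposition~\ref{prop:tools}(a) and $\chi^2$ tail bounds, the following hold with probability at least $0.99$: $\|z\|^2\in[3d/4,5d/4]$; all rows of $X,Y$ have squared norm at most $2d$; and the singular values of $X,Y,X^{(i)},Y^{(j)}$ lie in $[\sqrt n/2,\sqrt n]$. Assume this event.

The three terms in \eqref{eq:planted} have mutually orthogonal column spaces and mutually orthogonal row spaces. Their singular values are therefore pooled, and their leverage scores add. The rank is at most $3d\le r$. For the first term,
\[
F^*F=F'^*F'=s\Big(\frac{n_1}{h_0}I+zz^*\Big),\qquad\|z\|^2\le\frac{n_1}{h_0},
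\]
so its singular values lie in $[sn_1/h_0,\,2sn_1/h_0]$. Those of the other two terms lie in $s\sqrt{n_1/h_0}\cdot[\sqrt n/2,\sqrt n]$. All of them lie in $[sn/(4h_0),\,sn/\sqrt{h_0}]$, so the condition number is at most $4\sqrt{h_0}\le\kappa$.

The quantity $\|U[a,:]\|^2$ is at most $2d/n_1$ for a probe row, at most $8d/n$ for an ordinary test row, and at most $h_0\|z\|^2/n_1$ for the planted row. Each of these is at most $8h_0d/n\le\eta r/n$, and the columns are symmetric. So both instances lie in $\cM(r,\eta,\kappa)$, and $M^{ij}[i,j]\in[3\eps,5\eps]$.

\medskip\noindent\emph{Step 3: The planted entry cannot be found.} Define the \emph{cross} of $(i,j)$ to be the probe entries of row $i$ and column $j$. For a small constant $c_1$, put
\[
t_1=\frac{c_1\sigma^2\sqrt d}{v\sqrt{\log n}}=\frac{c_1\sigma^2h_0d^{3/2}}{16\,\eps^2\sqrt{\log n}},\qquad t_2=\frac{c_1\sigma^2}{\eps^2}.
\]
Suppose that $N\le\min\{n_2t_1,\,n_2^2t_2\}/200$. Under the null law, on average over test pairs, the cross receives at most $N/n_2$ queries and the entry $(i,j)$ receives at most $N/n_2^2$. By Markov's inequality, we can fix a pair for which, with null probability at least $0.99$, these counts are at most $t_1$ and $t_2$.

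Consider the \emph{capped} run, which aborts rather than exceed either count. Let $A$ be the event that it does not abort and outputs $\wh M[i,j]\le3\eps/2$. Under the null law, $A$ has probability at least $1-0.01-0.01-0.11=0.87$. Under the planted law, it has probability at most $0.01+0.11=0.12$. We obtain a contradiction by showing that the two laws of the capped run are within $1/2$ in total variation.

First replace the planted entry $(i,j)$ by zero, and leave the rest of $M^{ij}$ unchanged. Condition on $X,Y,z$ and apply \eqref{eq:kl} and Pinsker's inequality. This changes the law of the capped run by at most $0.01+\sqrt{25t_2\eps^2/(4\sigma^2)}=0.01+\frac52\sqrt{c_1}$.

Now the two instances differ only on the cross. The other entries have the same law in both instances and are independent of the cross, so we may treat them as part of the algorithm's randomness. The cross consists of copies of $4d$ centered, jointly Gaussian variables. Under either law, each has variance $v$, and any two have covariance $0$ or $\pm v/\sqrt d$, by the choice of $O_1,\dots,O_4$.

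Divide the answers by $\sigma$ and apply Lemma~\ref{lem:gauss} with $t=t_1$ and $\delta=v/(\sigma^2\sqrt d)$, so that $t\delta=c_1/\sqrt{\log n}$. Since $8d\le n$, the divergence is at most $10c_1^2$ in both cases. Each law is thus within $\sqrt5\,c_1$, in total variation, of the law obtained when the $4d$ variables are independent. For small $c_1$, the three distances add up to less than $1/2$. This contradiction proves \eqref{eq:target}, since $h_0\ge h/16$, $d>r/400$ and $n_2\ge n/2$.

\medskip\noindent\emph{Step 4: Oblivious algorithms.} Now take $h_0=\eta$, and keep only the first term of \eqref{eq:planted}. Use $z$ in $F$ and a second standard Gaussian vector $z'$ in $F'$. Under the null law $z'$ is independent of $z$, and under the planted law $z'=z$.

With probability at least $0.99$, both squared norms lie in $[3d/4,5d/4]$ and, under the null law, $|z^*z'|\le d/8$. As in Step~2, the matrix then has coherence at most $\eta$. Its condition number is at most $2$, because the eigenvalues of $F^*F$ and $F'^*F'$ lie in $[sn_1/\eta,\,2sn_1/\eta]$. The entry $(i,j)$ has magnitude at most $\eps/2$ under the null law, and lies in $[3\eps,5\eps]$ under the planted law.

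The queries do not depend on the matrix, so the same averaging gives a pair $(i,j)$ whose counts are at most $t_1$ and $t_2$ with probability $0.99$. The cross has covariances of the same form as before. Step~3 now applies to the same event $A$, with the entry $(i,j)$ replaced by zero under both laws. This gives \eqref{eq:target} with $\eta$ in place of $h$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:unif}}

\begin{proof}
Rescale so that $\sigma=1$. Put $\tau^2=\min\{\eta r,\sqrt n\}$ and $s=2\eps/\tau^2$, and suppose that $N\le c_1n\tau^4/\eps^2$. Let $M^\pm=s\,ww'^*$, where $w_1=\tau$, $w_1'=\pm\tau$, and the other coordinates are independent uniform signs. These matrices lie in the class, and $M^\pm[1,1]=\pm2\eps$.

Let $\mathbb Q$ be the law in which every answer is generated with a fresh uniform sign in front of $m_{ij}=|M^\pm[i,j]|$. Relative to $\mathbb Q$, an answer $y$ with mean $\pm m_{ij}$ has density $1\pm\tanh(m_{ij}y)$. Let $\pi_{ij}=\E_{\mathbb Q}\tanh^2(m_{ij}y)$. Then $\pi_{ij}\le\min\{1,m_{ij}^2(1+m_{ij}^2)\}\le2m_{ij}^2$. Taking two independent copies of the signs gives, for either law $\mathbb P^\pm$ of the data,
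\[
1+\chi^2(\mathbb P^\pm\,\|\,\mathbb Q)=\E\Big(1+\frac1{n^2}\sum_{i,j}\pi_{ij}\epsilon_i\epsilon_j'\Big)^N,
\]
where $\epsilon_1=\epsilon_1'=1$ and the other signs are independent and uniform. Put $S=\sum_{i>1}\epsilon_i$ and $S'=\sum_{j>1}\epsilon_j'$. The number $\pi_{ij}$ depends only on whether $i=1$ and whether $j=1$, and $2Ns^2/n^2\le8c_1/n$. Using $\tau^4\le n$, the right-hand side is at most
\[
\E\exp\Big(\frac{8c_1}n\big(|SS'|+\tau^2|S|+\tau^2|S'|+\tau^4\big)\Big)
\le\E\exp\Big(8c_1\Big(\frac{S^2+S'^2}n+2\Big)\Big)\le\frac{e^{16c_1}}{1-16c_1}.
\]
For small $c_1$, both $\mathbb P^+$ and $\mathbb P^-$ are close to $\mathbb Q$ in total variation. No estimator can then determine the sign of $M[1,1]$ with probability $0.9$ under both laws.
\end{proof}

\section{Related Work}\label{sec:related}

Leveraged and two-phase sampling were proposed by Chen, Bhojanapalli, Sanghavi and Ward \cite{CBSW}, and the norm-based version was analyzed in \cite{EWW}. Our estimates $\wh\mu_i$ have the form introduced in \cite{EWW}, with a different estimator for the norms. Krishnamurthy and Singh \cite{KS} showed that adaptivity removes the need for incoherence on one side. For noiseless uniform sampling, the optimal order of the sample size has recently been determined \cite{Hariri,Yan}.

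Entrywise bounds under uniform sampling and noise appear in \cite{AFWZ,CCFMY,CFMY}, under conditions on $\kappa$ and on the signal-to-noise ratio. The works closest to ours use repeated noisy queries on anchor rows and columns \cite{SSXY,SCY,SJP}. Stojanovic, Jedra and Proutiere \cite{SJP} give a two-phase algorithm that estimates leverage scores spectrally and then forms a weighted skeleton approximation. Its cost is polynomial in the condition number and in the spikiness of the matrix, and its first phase needs a budget that grows like $\sigma_{\min}(M)^{-2}$. They ask whether the condition number can be avoided in entrywise estimation. For classes defined by coherence, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that it can, and they give the price. We do not address classes defined by spikiness. To our knowledge, matching bounds in $r$, $\eta$ and $\kappa$ for adaptive entrywise estimation were not previously known.

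Several of our ingredients come from numerical linear algebra and streaming algorithms. Skeleton approximations go back to \cite{GTZ}, and uniform anchors with a thresholded pseudoinverse are analyzed in \cite{CD}. See \cite{Ullrich} for recent deterministic bounds in the entrywise norm. Repeated halving is due to \cite{CLMMPS}, its use with ridge leverage scores to \cite{CMM}, and sampling by residual norms to \cite{DV}. The random precisions $\omega_{ab}$ follow the precision sampling of \cite{AKO}. What Figure~\ref{fig:core} adds is a way to run the halving when the matrix is seen only through noise, and from queries fixed in advance.

Finally, the rows in our adaptive lower bound are instances of Forrelation \cite{AA}. An ordinary test row has the form $(w,Hw)$ and the planted row has the form $(w,-Hw)$, where $H=O_2O_1^*$ is a normalized Hadamard matrix. Aaronson and Ambainis showed that about $\sqrt d$ exact queries are needed to detect such a correlation. Lemma~\ref{lem:gauss} shares their martingale viewpoint, but it treats repeated noisy queries, and it charges about $\sigma^2/v\asymp(\sigma/\eps)^2hr$ of them for each exact one. The product of the two factors is the cost $(\sigma/\eps)^2hr^{3/2}$ per row.

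\end{document}
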